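# On Optimum Strategies for Maximizing Negative Exponential Moments in Gaussian Team Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a team whose members observe different linear functions of a Gaussian vector and cannot communicate. They wish to maximize the negative exponential moment $\mathbf Ee^{-\alpha\ell}$ of a common non-negative quadratic cost $\ell$, strictly convex in their decisions. For the first moment, and for positive exponential moments, linear strategies are known to be optimum. We prove that in every two-person team, a linear strategy maximizes the negative moment if and only if it is stationary and satisfies an explicit matrix inequality. Our main result is a single-letter formula, in the form of a convex program, for the optimum exponential rate of every two-person team over $n\to\infty$ independent copies. This rate is attained when both members decode a channel code that nobody has transmitted. For two sensors that estimate one Gaussian parameter, we find in closed form the phase transition at which linear estimation ceases to be optimum. Finally, for teams of any size in which each member estimates one of several independent Gaussian variables from some of the others, we show that the optimum rate and the capacity region of index coding determine each other.

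## 1. Introduction

In many problems of estimation, communication and control, decisions are made by several parties who see different data but are judged by one cost function $\ell$. The basic model is the static team with Gaussian data and a convex quadratic cost. Radner [12] showed that linear strategies minimize $\mathbf E\ell$ in this model. Krainak, Speyer and Marcus [8] extended his theorem to $\mathbf Ee^{\alpha\ell}$, $\alpha>0$, under a finiteness condition. Both results rest on convexity.

Merhav [10] studied the relation between these two criteria for general cost functions. He showed that a strategy minimizes $\mathbf Ee^{\alpha\ell}$ if it minimizes the first moment under the distribution obtained by tilting with its own cost (see [11] for applications to estimation). He also considered the maximization of $\mathbf Ee^{-\alpha\ell}$. This criterion is always finite, and it governs the probability that the cost is unusually small. It is the risk-seeking criterion of control theory [7], and it has recently been used to promote coordination among learning agents [15], [19]. For this criterion, however, the condition of [10] is only necessary, and what remains is a non-convex double minimization. One would like to know what must be added to the condition, and what the optimum is when linear strategies fail.

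We answer the first question for all two-person Gaussian teams. The missing condition is a matrix inequality with one free scalar (Theorem 1). Its sufficiency holds for any number of members, and it shows that Radner's theorem survives for all small $\alpha$. Unlike the failure of linearity in Witsenhausen's problem, whose extent was recently characterized in [9], the failure here involves no signaling: no decision affects any observation.

Our main result concerns the asymptotic regime, where each member sees $n$ independent copies of its data before making its $n$ decisions. This is a parallel repetition problem in the sense of [13], with payoff $e^{-\alpha\ell}$. For every two-person Gaussian team and every $\alpha$, we determine the exact exponential rate (Theorem 2). The formula is the double minimization of [10], except that the members may use information they do not have, at a price measured by mutual information. The resulting problem is convex. The result also covers larger teams in which each member misses its own separate block of the pooled data. For finite $n$, the formula is an upper bound on the moment, and we do not identify the optimum strategy when it is non-linear.

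We next solve the example of two sensors, which has a phase transition under the optimum strategy. We end with larger teams whose information is described by a directed graph, and show that their exponential rate is equivalent to the capacity region of index coding (Theorem 3). An extension of our formula to arbitrary teams would therefore have to solve that problem.

Several ingredients have precedents. The converse in Theorem 2 is a change of measure followed by single-letterization, as in [18]. Agreement through a common codebook appears in [3]. A maximum of two conditional informations appears in broadcasting with complementary side information [17], where each receiver has its own distortion measure. The step that handles an arbitrary joint cost, Lemma 1, appears to be new. The scalings in Theorem 1 resemble those used for the structured singular value [5]. The relation between discrete guessing games and index coding is known [1], [14], and Theorem 3 is a counterpart for quadratic cost at every $\alpha$.

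## 2. Necessary and Sufficient Optimality Conditions

Let $X$ be a zero-mean Gaussian vector with law $P$ and density $p$. There are $m\ge2$ members. Member $i$ observes $Y_i$, a linear function of $X$ with non-singular covariance, and chooses a real vector $u_i$. We write $u=(u_1,\ldots,u_m)$. The cost $\ell(x,u)$ is a non-negative quadratic form in $(x,u)$, with $\ell(0,u)>0$ for $u\ne0$. These assumptions, and $\alpha>0$, hold throughout.

Boldface denotes blocks of length $n$, so $\mathbf X=(X(1),\ldots,X(n))$ consists of independent copies of $X$. A *strategy* $s$ is a collection of measurable maps $\mathbf U_i=s_i(\mathbf Y_i)$. Its value is
$$F_n(s)=\mathbf E\exp\Big\{-\alpha\sum_{t=1}^n\ell(X(t),U(t))\Big\},\qquad F_n^*=\sup_sF_n(s).$$
Since $F^*_{n+n'}\ge F_n^*F_{n'}^*$, we may define
$$E(\alpha)=\lim_{n\to\infty}\Big[-\frac1n\ln F_n^*\Big]=\inf_n\Big[-\frac1n\ln F_n^*\Big].\tag{1}$$
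A strategy is called *linear* if $U_i(t)=K_iY_i(t)$ for fixed matrices $K_i$.

We say that the team is of the *leave-one-out* type if, after invertible linear changes of variables,
$$X=(X_0,X_1,\ldots,X_m,Z),\qquad Y_i=(X_j:\ 0\le j\le m,\ j\ne i).$$
Thus everybody sees $X_0$, nobody sees $Z$, and $X_i$ is hidden from member $i$ alone. The blocks may be empty, and they may be arbitrarily correlated.

*Every two-person team is of this type.* Indeed, let $X_0$ be a basis for the intersection of the linear spans of $Y_1$ and $Y_2$. Complete it by $X_2$ to a basis for the first span, and by $X_1$ to a basis for the second. Then complete $(X_0,X_1,X_2)$ by $Z$ to a basis for the span of $X$.

For any team, let $Y$ be a basis for the span of all the observations. In the leave-one-out case we take $Y=(X_0,\ldots,X_m)$. Define
$$q(x,u)=\alpha\ell(x,u)-\ln p(x),\qquad e^{-\bar q(y,u)}=p(y)\,\mathbf E\big[e^{-\alpha\ell(X,u)}\,\big|\,Y=y\big].$$
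Up to an additive constant, $q$ is a positive definite quadratic form. So is $\bar q$, because $e^{-\bar q}$ is a marginal of $e^{-q}$. For the same reason, adding constants to a linear strategy can only reduce its value.

Fix a linear strategy $s$, and let $Q$ be the Gaussian law with density proportional to $p(x)e^{-\alpha\ell(x,s(y))}$. Expand
$$\bar q(y,s(y)+\delta)=\bar q(y,s(y))-\delta^TG(y)+\tfrac12\delta^TH\delta .\tag{2}$$
Here $H\succ0$, and $G=(G_1,\ldots,G_m)=-\alpha\mathbf E_Q[\nabla_u\ell\,|\,Y]$ is linear in $Y$. Let $\Gamma_i$ be the covariance matrix of $G_i$ under $Q$.

**Theorem 1.** *Consider the following two conditions on a linear strategy $s$:*

1. *$\mathbf E_Q[G_i\,|\,Y_i]=0$ for every $i$.*
2. *There is a probability vector $(\lambda_1,\ldots,\lambda_m)$ such that*
$$H\succeq\operatorname{diag}(\Gamma_1/\lambda_1,\ldots,\Gamma_m/\lambda_m).$$
*The value $\lambda_i=0$ is allowed only if $\Gamma_i=0$, and that block is then zero.*

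*(a) In any team, the two conditions imply that $s$ is optimum among all strategies, for every $n$.*

*(b) In a leave-one-out team, if $s$ is optimum for every $n$, then both conditions hold.*

*(c) In a two-person team, if $s$ is optimum for $n=1$, then both conditions hold.*

Condition 1 says that $s$ minimizes $\mathbf E_Q\ell$, so it is the condition of [10].

*Proof.* (a) The problem of length $n$ is itself a team, whose matrices $H$ and $\Gamma_i$ consist of $n$ diagonal copies of the original ones. It therefore suffices to treat $n=1$. Write any other strategy as $s+\delta$, where $\delta_i$ is a function of $Y_i$. Then
$$\begin{aligned}
\frac{F_1(s+\delta)}{F_1(s)}&=\mathbf E_Q\exp\{\delta^TG-\tfrac12\delta^TH\delta\}\\
&\le\mathbf E_Q\prod_i\exp\Big\{\delta_i^TG_i-\frac{\delta_i^T\Gamma_i\delta_i}{2\lambda_i}\Big\}\\
&\le\prod_i\Big[\mathbf E_Q\exp\Big\{\frac{\delta_i^TG_i}{\lambda_i}-\frac{\delta_i^T\Gamma_i\delta_i}{2\lambda_i^2}\Big\}\Big]^{\lambda_i}=1,
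\end{aligned}\tag{3}$$
where the products run over $\lambda_i>0$. The first line follows from (2), the second from condition 2, and the third from Hölder's inequality. Each bracket equals one because, by condition 1, $G_i$ is $\mathcal N(0,\Gamma_i)$ and independent of $Y_i$.

(b) Suppose first only that $s$ is optimum for $n=1$. In the first line of (3), take $\delta_i=\epsilon\,\mathbf E_Q[G_i|Y_i]$ and apply Jensen's inequality. The ratio exceeds one for small $\epsilon>0$ unless condition 1 holds. We next claim that every constant vector $\delta$ satisfies
$$\delta^TH\delta\ge r^2,\qquad\text{where } r=\sum_i\sqrt{\delta_i^T\Gamma_i\delta_i}.\tag{4}$$

Let $\Lambda$ be the inverse covariance of $Y$ under $Q$. The standardized innovation of $X_i$ given $Y_i$ is $\varepsilon_i(Y)=\Lambda_{ii}^{-1/2}(\Lambda Y)_i$. By condition 1, $G_i=B_i\varepsilon_i$ for a matrix $B_i$ with $B_iB_i^T=\Gamma_i$. Since $\Lambda$ is invertible, there is a point $v$ at which, simultaneously for all $i$,
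$$\varepsilon_i(v)=r\,B_i^T\delta_i/\|B_i^T\delta_i\|,$$
with $\varepsilon_i(v)=0$ if $B_i^T\delta_i=0$. Thus $\delta^TG(v)=r^2$ and $\|\varepsilon_i(v)\|\le r$.

Let $C$ be the unit cube centered at $\tau v$, and let $\mathcal A_i$ be the event that $Y_i$ lies in the corresponding projection of $C$. Let member $i$ add $\tau\delta_i$ to its decision on $\mathcal A_i$, and follow $s$ otherwise. The ratio of the new value to the old one is at least
$$1-\sum_iQ(\mathcal A_i)+\mathbf E_Q\big[1\{Y\in C\}\,e^{\tau\delta^TG-\tau^2\delta^TH\delta/2}\big].\tag{5}$$
As $\tau\to\infty$, the factorization of the density of $Y$ into those of $Y_i$ and $\varepsilon_i$ gives
$$\ln Q(\mathcal A_i)\le\tfrac12\tau^2\big[r^2-v^T\Lambda v\big]+O(\tau).$$
The logarithm of the last term of (5) is
$$\tfrac12\tau^2\big[2r^2-\delta^TH\delta-v^T\Lambda v\big]+O(\tau).$$
If $r^2>\delta^TH\delta$, then (5) exceeds one for large $\tau$, a contradiction. This proves (4).

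Now let $\mathcal I=\{i:\Gamma_i\ne0\}$. If $\mathcal I$ is empty, condition 2 is trivial. Otherwise consider
$$\phi(\lambda)=\max_{\delta^TH\delta=1}\ \sum_{i\in\mathcal I}\frac{\delta_i^T\Gamma_i\delta_i}{\lambda_i}.$$
This convex function tends to infinity when some $\lambda_i\to0$. Its minimum over probability vectors on $\mathcal I$ is therefore attained at a strictly positive $\lambda$. We must show that $\phi(\lambda)\le1$.

The subdifferential of such a maximum is the convex hull of the gradients at the maximizers [6]. At the minimum, it contains a vector with equal entries. Hence there are maximizers $\delta(1),\ldots,\delta(n)$, a probability vector $(\pi_t)$ and a number $\kappa$ such that
$$\sum_t\pi_t\,\delta_i(t)^T\Gamma_i\delta_i(t)=\kappa\lambda_i^2,\qquad i\in\mathcal I.\tag{6}$$
Dividing by $\lambda_i$ and summing gives $\kappa=\phi(\lambda)$. Apply (4) to the team of length $n$ and the vector $(\sqrt{\pi_t}\,\delta(t))_{t\le n}$. This gives $1\ge(\sum_i\sqrt\kappa\,\lambda_i)^2=\kappa$.

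(c) It remains to show that when $m=2$, (6) can be met with $n=1$. This is clear if $|\mathcal I|=1$. Otherwise, the maximizers are the normalized vectors of an eigenspace. By (6), the quadratic form
$$\delta_1^T\Gamma_1\delta_1/\lambda_1^2-\delta_2^T\Gamma_2\delta_2/\lambda_2^2$$
is not definite on that space. It therefore vanishes at some maximizer, which satisfies (6) by itself. $\Box$

Observe that in a two-person team, if a linear strategy is optimum for one copy, then processing blocks brings no gain.

The theorem also bears on the iterative algorithm of [10], which alternates between tilting and minimizing the first moment. By Radner's theorem, it stays among linear strategies if it starts from one. A best linear strategy exists, since $F_1$ tends to zero as the gains grow. If that strategy violates condition 2 in a two-person team, then the algorithm, started from any linear strategy, stays bounded away from $F_1^*$.

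## 3. A Few Examples

### 3.1 Example 1: Small Values of $\alpha$

In every team there is an $\alpha_0>0$ such that for $\alpha\le\alpha_0$, a linear strategy is optimum for every $n$.

To see this, whiten $X$, and let $M_K$ be the matrix of the quadratic form $x\mapsto\ell(x,s(y))$ for the gains $K=(K_1,\ldots,K_m)$. Then
$$-\frac1\alpha\ln F_1(s)=\frac1{2\alpha}\ln\det(I+2\alpha M_K).$$
This expression extends analytically to $\alpha=0$. There it equals $\mathbf E\ell$, a strictly convex quadratic function of $K$. By the implicit function theorem, for small $\alpha$ it has a stationary point near Radner's solution. Stationarity reads $\mathbf E_Q[G_iY_i^T]=0$, which is condition 1. At this point $H=\alpha\nabla_u^2\ell+O(\alpha^2)$, whereas $\Gamma_i=O(\alpha^2)$. Hence condition 2 holds with $\lambda_i=1/m$.

### 3.2 Example 2: Bayesian Estimation by Two Sensors

Let $Z\sim\mathcal N(0,\gamma)$ and $Y_i=Z+N_i$, $i=1,2$, where $N_1,N_2$ are standard Gaussian and $Z,N_1,N_2$ are independent. Let
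$$\ell=(u_1-z)^2+(u_2-z)^2.$$
Under the first moment, these are two separate estimation problems. Put
$$g=\frac1{2\gamma},\qquad a=1+g,\qquad b=2\alpha,\qquad c=a+b,$$
and write $y_\pm=(y_1\pm y_2)/\sqrt2$ and $u_\pm=(u_1\pm u_2)/\sqrt2$. Completing the square in $z$ gives
$$2q-\ln[(2\pi)^3\gamma]=2c(z-\hat z)^2+\frac gay_+^2+\frac b{ac}(y_+-au_+)^2+y_-^2+bu_-^2,\tag{7}$$
where $\hat z=(y_++bu_+)/(\sqrt2\,c)$. Up to a constant, the last four terms form $2\bar q$. The eigenvalues of $H$ are thus $ab/c$ and $b$, the first being the smaller.

Consider $u_i=ky_i$. Then $G_+=(b/c)(1-ak)Y_+$ and $G_-=-bkY_-$. Under $Q$, the variables $Y_+$ and $Y_-$ are independent, with inverse variances $(g+b-2bk+abk^2)/c$ and $1+bk^2$. Condition 1 reads $\mathbf E_Q[G_+Y_++G_-Y_-]=0$, that is,
$$\psi(k)\triangleq2abk^3-3bk^2+(2a+b-1)k-1=0.$$
At a root of $\psi$,
$$\Gamma_1=\Gamma_2=\frac b{2c}\cdot\frac{bk(1+bk)}{1+bk^2}.$$
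Condition 2, with $\lambda_1=\lambda_2=1/2$, is then $a(1+bk^2)\ge bk(1+bk)$. The identity
$$2k\big[a(1+bk^2)-bk(1+bk)\big]=\psi(k)+(1-bk)(1+k+2bk^2)$$
shows that this holds at every root in $(0,1/b]$. Finally,
$$\psi(0)=-1,\qquad\psi(1/b)=\frac2{b^2}\big[a-b(1-g)\big].\tag{8}$$
Such a root therefore exists, and a linear strategy is optimum for every $n$, whenever $b(1-g)\le a$. In the original parameters, this condition is
$$2\alpha(2\gamma-1)\le2\gamma+1.\tag{9}$$
Section 5 shows that (9) is also necessary.

### 3.3 Example 3: Estimation from Irrelevant Data

Let $X_1,\ldots,X_m$ be independent standard Gaussian variables. Member $i$ sees all of them except $X_i$, and
$$\alpha\ell=\sum_i\alpha_i(u_i-x_i)^2,\qquad\alpha_i>0.\tag{10}$$
The conditional-mean strategy is $s=0$. It satisfies condition 1, with $H=\operatorname{diag}(2\alpha_i)$ and $\Gamma_i=4\alpha_i^2/(1+2\alpha_i)$. Condition 2 becomes
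$$\sum_i\frac{2\alpha_i}{1+2\alpha_i}\le1.\tag{11}$$
Taking $\delta_i=\sqrt{\Gamma_i}/H_{ii}$ in (4) shows that (11) is necessary already for $n=1$. Beyond this threshold, the team gains by using data that are independent of the quantities being estimated.

## 4. Asymptotically Optimum Strategies

Consider a leave-one-out team. In this section, $Q$ denotes a zero-mean Gaussian law of the pair $(X,U)$, under which $U_i$ need not be a function of $Y_i$. Define
$$J(Q)=\alpha\mathbf E_Q\ell(X,U)+D(Q_X\|P)+I_Q(U;Z|Y)+\max_iI_Q(U_i;X_i|Y_i).$$

**Theorem 2.** *For every leave-one-out team, in particular for every two-person team, and for every $\alpha>0$,*
$$E(\alpha)=\min_QJ(Q).$$
*Moreover, $J$ is a convex function of the covariance matrix of $(X,U)$, and $F_n^*\le\exp\{-n\min_QJ(Q)\}$ for every $n$.*

If $Q$ is the tilted law of a linear strategy $s$, with $U=s(Y)$, then both information terms vanish and $J(Q)=-\ln F_1(s)$. In general, the team pays only for the largest of the informations $I_Q(U_i;X_i|Y_i)$. It pays nothing for correlating the decisions of its members in any desired way. The following lemma is the reason.

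**Lemma 1.** *Let $Q$ be non-singular. There is a linear function $V$ of $(Y,U)$, with $(X,V)$ non-singular, such that for every $i$, $U_i$ is a linear function $f_i(Y_i,V)$ and*
$$I_Q(V;X|Y_i)=I_Q(U_i;X_i|Y_i)+I_Q(U;Z|Y).$$

*Proof.* Write $U_i=\sum_{j=0}^mA_{ij}X_j+\xi_i$, where $\xi=(\xi_1,\ldots,\xi_m)$ is independent of $Y$. Define the matrix $R_i$ by $\mathbf E_Q[\xi|\xi_i]=R_i\xi_i$. Its $i$-th block is the identity. Set
$$V=\xi+\sum_{j=1}^mR_jA_{jj}X_j.$$
The difference $V-U$ is linear in $Y$. Hence $(X,V)$ is non-singular and $I_Q(V;Z|Y)=I_Q(U;Z|Y)$. In the $i$-th block of $V-U$ the coefficient of $X_i$ vanishes, so $U_i$ is a linear function of $(Y_i,V)$.

Given $Y_i$, knowing $V$ is equivalent to knowing
$$R_i(A_{ii}X_i+\xi_i)+(\xi-R_i\xi_i).$$
The $i$-th block of this vector is $A_{ii}X_i+\xi_i$, which is equivalent to $U_i$ given $Y_i$. The remaining part, $\xi-R_i\xi_i$, is independent of $(Y,\xi_i)$. Therefore $I_Q(V;X_i|Y_i)=I_Q(U_i;X_i|Y_i)$, and the chain rule completes the proof. $\Box$

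*Proof of Theorem 2.* With $h_Q$ denoting differential entropy under $Q$, we have
$$J(Q)=\mathbf E_Qq(X,U)-\min_i\big[h_Q(Y_i)+h_Q(X_i|Y_i,U_i)+h_Q(Z|Y,U)\big].\tag{12}$$
Every Gaussian conditional entropy has the form
$$h_Q(A|B)=\inf_L\tfrac12\ln\det\big[2\pi e\operatorname{Cov}_Q(A-LB)\big],\tag{13}$$
so it is concave and upper semicontinuous in the covariance. The first term of (12) is affine in the covariance. It grows linearly with the trace, whereas the entropies grow at most logarithmically. Thus $J$ is convex and attains its minimum.

*Converse part.* Let $s$ be any strategy of length $n$. Let $\tilde Q$ be the law of $\mathbf X$ with density proportional to $\exp\{-\sum_tq(x(t),u(t))\}$, where $\mathbf u$ is produced by $s$. This density is at most a constant times that of $P^n$, and the cost has a finite mean under it. Hence $\mathbf X$ and $\mathbf U$ have finite second moments, and the entropies below are finite.

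Let $Q$ be the zero-mean Gaussian law whose covariance is the average over $t$ of the second-moment matrices of $(X(t),U(t))$ under $\tilde Q$. For every $i$,
$$\begin{aligned}
-\ln F_n(s)&=n\mathbf E_Qq-h_{\tilde Q}(\mathbf X)\\
&=n\mathbf E_Qq-h_{\tilde Q}(\mathbf Y_i)-h_{\tilde Q}(\mathbf X_i|\mathbf Y_i,\mathbf U_i)-h_{\tilde Q}(\mathbf Z|\mathbf Y,\mathbf U)\\
&\ge n\big[\mathbf E_Qq-h_Q(Y_i)-h_Q(X_i|Y_i,U_i)-h_Q(Z|Y,U)\big].
\end{aligned}$$
The first line follows from the definition of $\tilde Q$. The second is the chain rule, since $\mathbf U_i$ is a function of $\mathbf Y_i$ and $\mathbf U$ is a function of $\mathbf Y$. For the third, subtract a fixed linear predictor from each letter, drop the conditioning, and apply the Gaussian maximum-entropy bound, the concavity of $\ln\det$, and (13). Maximizing over $i$ gives $-\ln F_n(s)\ge nJ(Q)$.

*Direct part.* It suffices to prove $E(\alpha)\le J(Q)$ for non-singular $Q$. Indeed, by convexity, mixing the minimizing covariance with the identity matrix, with a small weight, raises $J$ arbitrarily little.

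Take $V$ and $f_i$ from Lemma 1. Let $I_0=\min_iI_Q(V;Y_i)$, fix $\epsilon>0$, and draw $M=\lceil e^{n(I_0-2\epsilon)}\rceil$ codewords $\mathbf v_1,\ldots,\mathbf v_M$ independently from $Q_V^n$. Member $i$ treats $\mathbf y_i$ as the output of the channel $Q_{Y_i|V}$. It finds a maximum likelihood codeword $\mathbf v$ and chooses $u_i(t)=f_i(y_i(t),v(t))$.

Let $T_w$ be the set of all $\mathbf x$ for which every member decodes the index $w$, and
$$\sum_t\ell(x(t),u(t))\le n[\mathbf E_Q\ell+\epsilon],$$
$$\sum_t\ln\frac{Q(x(t)|v_w(t))}{p(x(t))}\le n[D(Q_X\|P)+I_Q(V;X)+\epsilon].$$

Consider an auxiliary experiment in which $w$ is uniform and $\mathbf X$ is drawn from $Q^n_{X|V}(\cdot|\mathbf v_w)$. By Shannon's random coding bound, the average error probability of member $i$ is at most
$$\Pr\Big\{\sum_t\ln\frac{Q(Y_i(t)|V(t))}{Q(Y_i(t))}\le n(I_0-\epsilon)\Big\}+(M-1)e^{-n(I_0-\epsilon)},$$
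which tends to zero. Averaged over the code, the pairs $(X(t),v_w(t))$ are i.i.d. with law $Q_{XV}$. By the law of large numbers, the two inequalities defining $T_w$ also hold with probability tending to one. For large $n$, there is therefore a code with $\sum_wQ^n(T_w|\mathbf v_w)\ge M/2$.

The sets $T_w$ are disjoint. Returning to the true law $P$, we obtain
$$\begin{aligned}
F_n^*&\ge e^{-n\alpha(\mathbf E_Q\ell+\epsilon)}\sum_wP^n(T_w)\\
&\ge\tfrac12\exp\big\{-n\big[\alpha\mathbf E_Q\ell+D(Q_X\|P)+I_Q(V;X)-I_0+(3+\alpha)\epsilon\big]\big\}.
\end{aligned}$$
Now $I_Q(V;X)-I_0=\max_iI_Q(V;X|Y_i)$. By Lemma 1, the expression in brackets is $J(Q)+(3+\alpha)\epsilon$. Letting $n\to\infty$ and then $\epsilon\to0$ completes the proof. $\Box$

No codeword is ever sent in this strategy. The members act as if the data had been produced by one. Each such hypothesis is unlikely, but the criterion adds up the rewards of exponentially many disjoint hypotheses, and the members can agree on which of them has occurred.

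## 5. Phase Transitions

We return to the two sensors of Example 2, where the optimization in Theorem 2 can be carried out explicitly.

**Corollary 1.** *In Example 2, if $\gamma\le1/2$, a linear strategy is optimum for every $\alpha$ and $n$. If $\gamma>1/2$, let*
$$\alpha_c=\frac{2\gamma+1}{2(2\gamma-1)}.$$
*For $\alpha\le\alpha_c$, a linear strategy is optimum for every $n$. For $\alpha>\alpha_c$, no linear strategy is optimum, even for $n=1$, and*
$$E(\alpha)=\frac12\ln\frac{32\alpha\gamma^2}{(2\gamma+1)^2}.\tag{14}$$
*The function $E(\alpha)$ is not analytic at $\alpha_c$.*

*Proof.* Optimality of a linear strategy under (9) was shown in Example 2. For the remaining claims, let $e_1=y_2-au_1$ and $e_2=y_1-au_2$. The right-hand side of (7) can be rewritten as
$$2c(z-\hat z)^2+\frac ga(y_1^2+y_2^2)+\frac b{ac}(e_1^2+e_2^2)+\frac1c(y_--bu_-)^2.$$

In (12), bound the minimum over $i$ by the average. Bound the three entropies by those of $Y_i$, $e_i$ and $Z-\hat Z$. Then apply the inequality
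$$h(A)\le\tfrac12\big[\kappa\mathbf EA^2+\ln(2\pi/\kappa)\big]$$
with $\kappa=2g/a$, $2b/(ac)$ and $2c$, respectively. Since $2g\gamma=1$, we find that every $Q$ satisfies
$$J(Q)\ge\frac12\ln\frac{4b}{a^2}+\frac1{2c}\mathbf E_Q(Y_--bU_-)^2.\tag{15}$$
The first term is the right-hand side of (14).

Suppose that $\gamma>1/2$ and $\alpha\ge\alpha_c$, that is, $b(1-g)\ge a$. Let $(Y_+,e_+)$ be zero-mean Gaussian with
$$\mathbf EY_+^2=\frac ag-\frac a2,\qquad\mathbf EY_+e_+=\frac{ac}{2b},\qquad\mathbf Ee_+^2=\frac{ac(b-a)}{2b^2}.$$
This is a valid covariance: its diagonal is positive, and its determinant is $a^2c\,[b(1-g)-a]/(2b^2g)\ge0$. Independently, let $Y_-\sim\mathcal N(0,a/2)$ and $Z-\hat Z\sim\mathcal N(0,1/(2c))$. Set $U_+=(Y_+-e_+)/a$ and $U_-=Y_-/b$.

Then $e_{1,2}=(e_+\mp cY_-/b)/\sqrt2$. It follows that $e_i$ has variance $ac/(2b)$ and is uncorrelated with $(Y_i,U_i)$. Also, $Y_i$ has variance $a/(2g)$. Every step leading to (15) is thus an equality, and the last term of (15) vanishes. Theorem 2 now gives (14).

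Finally, suppose that at some $\alpha$, formula (14) holds and a linear strategy $u_i=k_iy_i$ is optimum for $n=1$. By Theorem 1, this strategy is optimum for every $n$, so its tilted law has $J(Q)=E(\alpha)$. Then (15) forces $k_1=k_2=1/b$. Condition 1 and (8) force $\alpha=\alpha_c$.

Hence no linear strategy is optimum above $\alpha_c$, and (14) fails at every point below $\alpha_c$. The latter fact rules out analyticity at $\alpha_c$. $\Box$

In the language of statistical mechanics, below $\alpha_c$ the optimum tilted measure is a single Gaussian cloud. Above it, the strategy of Section 4 collects its value from many clusters, one for each codeword. The transition belongs to the model, since $E(\alpha)$ is optimized over all strategies.

## 6. Larger Teams and Index Coding

We now modify Example 3 so that member $i$ sees only $Y_i=(X_j:j\in\mathcal N_i)$, for arbitrary sets $\mathcal N_i\not\ni i$. The variables are still independent and standard Gaussian, and the cost is still (10). We write $E(\boldsymbol\alpha)$ for the rate (1), where $\boldsymbol\alpha=(\alpha_1,\ldots,\alpha_m)$.

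The same sets define an index coding problem [1], [2]. A sender broadcasts a function of $m$ independent uniform messages. Receiver $i$ knows the messages in $\mathcal N_i$ and must recover message $i$. For $\rho\in\mathbb R_+^m$, let $\beta(\rho)$ be the infimum of all $r$ with the following property: for every $\epsilon>0$ and all large $k$, message sets of sizes $\lceil e^{k(\rho_i-\epsilon)}\rceil$ can be served with at most $e^{k(r+\epsilon)}$ broadcast values and error probability at most $\epsilon$.

The capacity region is $\{\rho:\beta(\rho)\le1\}$. The function $\beta$ is non-decreasing, positively homogeneous and subadditive, and $\beta(\rho)\le\sum_i\rho_i$. In particular, it is continuous.

**Theorem 3.** *For the team just described,*
$$E(\boldsymbol\alpha)=\inf_{\rho\in\mathbb R^m_+}\Big[\beta(\rho)+\frac12\sum_{i=1}^m\ln\big(1+2\alpha_ie^{-2\rho_i}\big)\Big].\tag{16}$$
*The conditional-mean strategy $s=0$ is optimum for every $n$ if and only if*
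$$\sum_i\frac{2\alpha_i}{1+2\alpha_i}\,\rho_i\le1\quad\text{for every }\rho\text{ in the capacity region}.\tag{17}$$
*Conversely, $\beta(\rho)=\lim_{\tau\to\infty}\tau^{-1}E(e^{2\tau\rho_1},\ldots,e^{2\tau\rho_m})$.*

The converse part uses a random coding form of the known duality between guessing and index coding.

**Lemma 2.** *Let $A_1,\ldots,A_m$ be random vectors, and let $T<\infty$ be the divergence of their joint law from the product of its marginals. If $I_i=I(A_i;(A_j)_{j\in\mathcal N_i})$, then $\beta(I_1,\ldots,I_m)\le T$.*

*Proof.* Fine quantization approximates each $I_i$ and does not increase $T$, so we may assume finite alphabets. For every broadcast value $w\le e^{k(T+\epsilon)}$, every $i$, and every message $\mu_i$, draw independently a word $A_i^k(w,\mu_i)$, i.i.d. from the law of $A_i$.

The sender looks for a $w$ for which the $m$ words of the actual messages are jointly typical. With a small enough typicality parameter, the trials succeed independently with probability at least $e^{-k(T+\epsilon/2)}$. Thus some $w$ is found with probability tending to one.

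Receiver $i$ knows the words indexed by $\mathcal N_i$, and seeks a message whose word is jointly typical with them. The words of wrong messages are independent of the sender's choice. Each passes the test with probability at most $e^{-k(I_i-\epsilon/2)}$, and there are at most $e^{k(I_i-\epsilon)}$ of them. The error probability therefore tends to zero. $\Box$

*Proof of Theorem 3.* We use the elementary identity
$$\min_{\sigma>0}\big[\tfrac12(\sigma-1-\ln\sigma)+\theta\sigma\big]=\tfrac12\ln(1+2\theta),\qquad\theta\ge0,\tag{18}$$
where the minimum is attained at $\sigma=1/(1+2\theta)$.

*Converse part.* Given a strategy, let $\tilde Q$ be its tilted law, as in Section 4, and let $\tilde Q_i$ be the marginal of $\mathbf X_i$. Define $T$, $\rho_i$ and $\sigma_i$ by
$$T=D\Big(\tilde Q\,\Big\|\prod_i\tilde Q_i\Big),\qquad n\rho_i=I_{\tilde Q}(\mathbf X_i;\mathbf Y_i),\qquad h_{\tilde Q}(\mathbf X_i)=\frac n2\ln(2\pi e\sigma_i).$$
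Then
$$\begin{aligned}
-\ln F_n(s)&=T+\sum_i\Big[D\big(\tilde Q_i\|\mathcal N(0,I_n)\big)+\alpha_i\mathbf E_{\tilde Q}\|\mathbf X_i-\mathbf U_i\|^2\Big]\\
&\ge n\beta(\rho)+n\sum_i\Big[\tfrac12(\sigma_i-1-\ln\sigma_i)+\alpha_i\sigma_ie^{-2\rho_i}\Big].
\end{aligned}$$
Here $T\ge n\beta(\rho)$ by Lemma 2. The other two bounds follow from the Gaussian maximum-entropy inequality, applied to $\mathbf X_i$, and to $\mathbf X_i-\mathbf U_i$ given $\mathbf Y_i$. Now apply (18).

*Direct part.* Fix $\rho$ and a small $\epsilon>0$, and put $\sigma_i=1/(1+2\alpha_ie^{-2\rho_i})$. Let $Q^n$ make the $\mathbf X_i$ independent, with laws $\mathcal N(0,\sigma_iI_n)$. By the rate-distortion theorem [4], there are quantizers with $\lceil e^{n(\rho_i-\epsilon)}\rceil$ points whose squared errors are at most $n\sigma_ie^{-2\rho_i+3\epsilon}$, with $Q^n$-probability tending to one.

Add independent uniform cyclic shifts to the quantizer indices, which makes them uniform. Feed the results to an index code with at most $e^{n(\beta(\rho)+2\epsilon)}$ broadcast values and error probability at most $\epsilon$. For large $n$ and some fixed shifts, the following events hold together with $Q^n$-probability at least $1/2$:

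- Every receiver decodes correctly.
- All the distortion bounds are met.
- $\ln(dQ^n/dP^n)\le n[\frac12\sum_i(\sigma_i-1-\ln\sigma_i)+\epsilon]$.

Some broadcast value $w$ accounts for at least a fraction $e^{-n(\beta(\rho)+2\epsilon)}$ of this probability. Let member $i$ quantize the vectors it sees, decode as if $w$ had been broadcast, and output the resulting reproduction point. Restrict $F_n$ to the set where the three events hold and the broadcast value is $w$, and change the measure to $Q^n$. By (18), $E(\boldsymbol\alpha)$ is at most the bracket in (16) plus $O(\epsilon)$. This proves (16).

By (1), the strategy $s=0$ is optimum for every $n$ exactly when the infimum in (16) is attained at $\rho=0$. The second term of (16) is convex, with partial derivatives $-2\alpha_i/(1+2\alpha_i)$ at the origin, and $\beta$ is homogeneous. This gives (17).

Finally, take $\alpha_i=e^{2\tau\rho_i}$. At any point $\rho'$, the bracket in (16) is at least
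$$\beta(\rho')+\sum_i(\tau\rho_i-\rho_i')_+\ge\tau\beta(\rho).$$
At $\rho'=\tau\rho$ it equals $\tau\beta(\rho)+\frac m2\ln3$. The last assertion follows. $\Box$

For example, let the members form a ring in which each sees only the variable of its successor, and let all $\alpha_i=\alpha$. Here $\beta(1,\ldots,1)=m-1$ [1]. By symmetry and convexity, (17) reads $2\alpha\le m-1$, whereas condition 2 of Theorem 1 reads $2\alpha\le1/(m-1)$. The restriction to leave-one-out teams in Theorem 1(b) is therefore needed already for three members.

More generally, Shannon-type information inequalities are known not to suffice for determining $\beta$ [16]. By Theorem 3, the same difficulty is present in a Gaussian estimation problem whose first-moment solution is to output zero. It would be interesting to identify all the information structures that admit a convex formula like that of Theorem 2, beginning with teams of three.

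## References

[1] F. Arbabjolfaei and Y.-H. Kim, "Fundamentals of index coding," *Found. Trends Commun. Inf. Theory*, vol. 14, 2018.

[2] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[3] A. Bogdanov and E. Mossel, "On extracting common random bits from correlated sources," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[4] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[5] J. C. Doyle, "Analysis of feedback systems with structured uncertainties," *IEE Proc. D*, vol. 129, 1982.

[6] J.-B. Hiriart-Urruty and C. Lemaréchal, *Fundamentals of Convex Analysis*, Springer, 2001.

[7] D. H. Jacobson, "Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games," *IEEE Trans. Automat. Control*, vol. 18, 1973.

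[8] J. C. Krainak, J. L. Speyer, and S. I. Marcus, "Static team problems, Part I: Sufficient conditions and the exponential cost criterion," *IEEE Trans. Automat. Control*, vol. 27, 1982.

[9] Y. Lu and T. Li, "Linear optimality in the Witsenhausen's counterexample," arXiv:2610.25853, 2026.

[10] N. Merhav, "On optimum strategies for minimizing the exponential moments of a given cost function," arXiv:1103.2882, 2011.

[11] N. Merhav, "Lower bounds on exponential moments of the quadratic error in parameter estimation," arXiv:1703.00188, 2017.

[12] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, 1962.

[13] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[14] S. Riis, "Information flows, graphs and their guessing numbers," *Electron. J. Combin.*, vol. 14, 2007.

[15] A. Sinha, M. Geist, and A. Mahajan, "Risk-seeking conservative policy iteration with agent-state based policies for Dec-POMDPs with guaranteed convergence," arXiv:2604.09495, 2026.

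[16] H. Sun and S. A. Jafar, "Index coding capacity: How far can one go with only Shannon inequalities?" *IEEE Trans. Inform. Theory*, vol. 61, 2015.

[17] R. Timo, A. Grant, and G. Kramer, "Lossy broadcasting with complementary side information," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[18] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inform. Theory*, vol. 66, 2020.

[19] R. Zhang, N. Li, A. Ozdaglar, J. Shamma, and G. Zardini, "Optimism as risk-seeking in multi-agent reinforcement learning," arXiv:2509.24047, 2025.
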